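\documentclass[12pt]{article}

\usepackage{amsmath, amssymb, amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prob}{Problem}[section]
\newtheorem{algo}{Algorithm}[section]
\newtheorem{assum}{Assumption}[section]

\newcommand{\Fix}{\mathrm{Fix}}
\newcommand{\Prox}{\mathrm{Prox}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ev}{\mathrm{ev}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\large\bf Exact Asymptotic Complexity of Nonsmooth Convex Optimization with Fixed Point Constraints}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}\vspace{3mm}

{\footnotesize
\noindent\begin{minipage}{\textwidth}
{\bf Abstract:}
A network of $I$ users seeks to minimize a sum of convex functions over the common fixed points of $I$ firmly nonexpansive mappings on an infinite-dimensional Hilbert space. It is shown that the smallest worst-case error attainable with $m$ successive evaluations of the mappings is
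\[
(1+o(1))\, G\,\psi \left( \sqrt{I}\, \inf_{t>0} \left[ \varphi(t) + \frac{D^2}{4mt} \right] \right) \quad (m\to\infty).
\]
Here $G$ bounds the sum of the Lipschitz constants of the functions, $D$ bounds the initial distance to a solution, and $\varphi$ and $\psi$ are arbitrary concave error bound moduli for the mappings and for the intersection of their fixed point sets. The error is the objective gap plus $G$ times the distance to the feasible set. The formula, including its leading constant, is attained by a deterministic Halpern-type incremental proximal algorithm on a ring, with no boundedness assumption on the iterates. The matching lower bound holds for all randomized algorithms, even those that know the objective completely and make any finite number of parallel evaluations in each of the $m$ stages. The same construction shows that the Halpern iteration approaches the nearest fixed point at the best possible order for every modulus.
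\end{minipage}}
\\[5mm]

\hbox to\textwidth{\hrulefill}\par

\section{Introduction}\label{sec:1}
A closed convex set onto which one cannot project can often be written as the fixed point set of a nonexpansive mapping that is cheap to evaluate. This observation underlies the hybrid steepest descent method \cite{yamada} and related methods in signal recovery \cite{com} and network optimization \cite{iiduka2013}. In the networked form of the problem, user $i \in \{1,\ldots,I\}$ holds a convex function $f^{(i)}$ and a firmly nonexpansive mapping $T^{(i)}$ on a real Hilbert space $H$, and the task is to
\begin{align}\label{problem:min}
\text{minimize } f(x) := \sum_{i=1}^I f^{(i)}(x) \text{ subject to } x \in X := \bigcap_{i=1}^I \Fix \left(T^{(i)}\right).
\end{align}

Iiduka \cite{source} introduced two incremental proximal point algorithms for problem \eqref{problem:min}. Assuming bounded iterates, he proved that all weak cluster points of the Halpern-type algorithm, and at least one weak cluster point of the Krasnosel'ski\u\i-Mann-type algorithm, are solutions. Speed was studied experimentally: proximal steps were compared with subgradient steps, and incremental methods with the parallel method of \cite{iiduka_parallel}. The paper closes by asking whether bundle methods are suited to the problem. Behind these comparisons lies one question: {\em how fast can problem \eqref{problem:min} be solved by any method, and can an incremental proximal method achieve that speed?}

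The answer has to depend on how well small residuals certify feasibility. This is measured here by two concave functions. The first, $\varphi$, bounds the distance to $\Fix(T^{(i)})$ in terms of the residual of $T^{(i)}$. The second, $\psi$, bounds the distance to $X$ in terms of the distances to the sets $\Fix(T^{(i)})$. Linear and H\"older error bounds \cite{blt} are special cases, and such functions always exist for the finite-dimensional problems tested in \cite{source}. Let $\mathcal{R}_m$ be the best worst-case error attainable in $m$ stages of evaluations of the mappings; subsection \ref{subsec:2.2} gives the precise definition. The main result (Theorem \ref{thm:main}) is
\begin{align}\label{formula}
\mathcal{R}_m \sim G\, \psi\left(\sqrt{I}\,\Phi_m\right) \text{ } (m\to\infty), \text{ where } \Phi_m := \inf_{t>0} \left[ \varphi(t) + \frac{D^2}{4mt} \right].
\end{align}
Here $G$ bounds the sum of the Lipschitz constants of the $f^{(i)}$, $D$ bounds the distance from the initial point to a solution, and $\sim$ means that the ratio tends to $1$.

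Several upper bounds for problems of this kind are known. Rates for incremental and parallel subgradient methods with fixed point constraints were obtained under additional conditions in \cite{iiduka_mp}. When the constraint is a single variational inequality or monotone inclusion, regularization with weights $k^{-\delta}$ gives feasibility estimates of order $k^{-\delta}$ and optimality estimates of order $k^{-(1-\delta)}$. Samadi and Yousefian \cite{samadi} proved such estimates for gap functions. Bo\c{t}, Chenchene, and Hulett \cite{bot1} proved them for the residual and the objective value under a geometric summability condition; see also \cite{bot2}. For one user and $\varphi(t) = t^\alpha$, balancing the two estimates already suggests the order $m^{-\alpha/(1+\alpha)}$ that \eqref{formula} gives.

The known lower bounds concern different questions. Exact complexities have been found for nonsmooth convex minimization by Drori and Teboulle \cite{drori} and for making the residual of one nonexpansive mapping small by Park and Ryu \cite{park}. Woodworth and Srebro \cite{woodworth} treated sums of functions accessed through proximity operators. Pang \cite{pang} gave lower bounds for a class of methods that explore a feasible set by projecting onto its component sets, and Zhang, Chen, Xu, and Zhang \cite{zhang} gave hardness results for convex bilevel problems. As far as I know, matching bounds for problem \eqref{problem:min} under error bounds have not been published.

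The proof of \eqref{formula} has three ingredients.

(I) {\em A nonexpansive sweep around the ring.} Each user keeps three auxiliary vectors. They remove the disagreement between users that an incremental sweep creates, and they limit the size of the residuals. One sweep is then a nonexpansive mapping in which every evaluation moves the iterate by almost a full reflection step. The design draws on exact distance penalties in incremental methods \cite{bertsekas} and on resolvents with nonsymmetric preconditioners \cite{bui,giselsson}. A different resolvent splitting on a ring is given in \cite{malitsky}.

(II) {\em Halpern anchoring.} The sweep is iterated by Halpern's method \cite{halpern} with the weights whose optimal residual bound is due to Lieder \cite{lieder} and Kim \cite{kim}. The same weights were combined with Peaceman--Rachford splitting in \cite{hpr}.

(III) {\em An extremal firmly nonexpansive mapping.} An explicit two-parameter family of mappings is constructed that reveals only one new direction per stage and, with suitable parameters, obeys any prescribed error bound. Its error bound is complementary to the estimate obtained from (I) and (II), which is why the constants agree. Hiding directions behind small offsets is the classical technique of Nemirovski and Yudin \cite{nemirovski,ny}. The mapping is the new element.

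Formula \eqref{formula} gives worst-case answers to the questions raised by \cite{source}. An incremental proximal algorithm of Halpern type (Algorithm \ref{algo}) is asymptotically optimal among all methods. Bundle methods, randomization, and complete knowledge of the objective cannot improve even the leading constant. Under linear or H\"older error bounds, every method in which the users evaluate their mappings simultaneously needs asymptotically $I$ times as many iterations as Algorithm \ref{algo}.

Section \ref{sec:2} collects the preliminaries and defines the problem class. Section \ref{sec:3} presents the algorithm and its error estimate. Section \ref{sec:4} proves the lower bound and \eqref{formula}. Section \ref{sec:5} treats H\"older error bounds and the nearest fixed point problem. Section \ref{sec:6} states what remains open.

\section{Mathematical Preliminaries}\label{sec:2}
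Throughout, $H$ is a real Hilbert space, and products of copies of $H$ carry the usual product inner product. For a nonempty, closed convex set $C$, the symbols $d(\cdot,C)$, $P_C$, and $N_C$ denote the distance function, the metric projection, and the normal cone operator. The polar of a closed convex cone $K$ is $K^\circ := \{x \colon \ip{x}{v} \leq 0 \text{ } (v\in K)\}$, and $N_K(v) = \{ q \in K^\circ \colon \ip{q}{v} = 0\}$ for $v\in K$.

A {\em modulus} is a continuous, concave, nondecreasing function $\varphi \colon [0,\infty) \to [0,\infty)$ that vanishes at $0$ and only there. Every modulus satisfies
\begin{align}\label{concave}
\vartheta \varphi(t) \leq \varphi(\vartheta t) \text{ } (\vartheta \in [0,1],\ t \geq 0).
\end{align}

\subsection{Nonexpansive mappings and monotone operators}
A mapping $T\colon H\to H$ is {\em firmly nonexpansive} if
\begin{align}\label{firm}
\ip{T(x) - T(y)}{(x - T(x)) - (y - T(y))} \geq 0 \text{ } (x,y\in H).
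\end{align}
This holds if and only if $2T - \Id$ is nonexpansive. Metric projections are firmly nonexpansive. So is the resolvent $(\Id + M)^{-1}$ of a maximally monotone operator $M$, which is defined on all of $H$. In particular, this applies to $\Prox_f = (\Id + \partial f)^{-1}$ for a continuous convex function $f$. These facts can be found in \cite{b-c}.

\begin{prop}{\em \cite[Theorems 1 and 3]{rock}}\label{prop:rock}
\begin{enumerate}
\item[{\em (i)}] If $K\subset H$ is nonempty, closed, and convex and $Q \colon K\to H$ is continuous and monotone, then $Q + N_K$ is maximally monotone.
\item[{\em (ii)}] If $M_1$ and $M_2$ are maximally monotone and the domain of $M_1$ meets the interior of the domain of $M_2$, then $M_1 + M_2$ is maximally monotone.
\end{enumerate}
\end{prop}

The next inequality is known \cite{diakonikolas,park}. Its short proof is included because this exact form is needed.

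\begin{prop}\label{prop:halpern}
Let $\mathcal{N}$ be a nonexpansive mapping on a Hilbert space, let $\omega_{k+1} := (\omega_0 + (k+1)\mathcal{N}(\omega_k))/(k+2)$, and let $g_k := (\omega_k - \mathcal{N}(\omega_k))/2$. Then $k\|g_k\|^2 \leq \ip{g_k}{\omega_0 - \omega_k}$ for all $k\geq 0$.
\end{prop}

{\em Proof.}
Put $V_k := k(k+1)\|g_k\|^2 + (k+1)\ip{g_k}{\omega_k - \omega_0}$. The recursion gives
\begin{align*}
\omega_{k+1} - \omega_k = \frac{\omega_0 - \omega_{k+1}}{k+1} - 2g_k = \frac{\omega_0 - \omega_k - 2(k+1)g_k}{k+2}.
\end{align*}
Pairing the first expression with $g_{k+1}$ and the second with $g_k$ shows that
\begin{align*}
V_k - V_{k+1} = (k+1)(k+2) \left( \ip{g_{k+1} - g_k}{\omega_{k+1} - \omega_k} - \|g_{k+1} - g_k\|^2 \right).
\end{align*}
This is nonnegative since $(\Id - \mathcal{N})/2$ is firmly nonexpansive. Hence $V_k \leq V_0 = 0$.
\qed

\subsection{The problem class and its minimax error}\label{subsec:2.2}
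Fix $\mathcal{I} := \{1,\ldots,I\}$, an initial point $x_0\in H$, constants $G, D > 0$, and moduli $\varphi$ and $\psi$. It is assumed that $\psi(s) \geq s$ for all $s$, and that $\psi(s) = s$ if $I=1$, in which case there is no intersection to control. The function $\psi(s) - s$ is concave and nonnegative on $[0,\infty)$, so it is nondecreasing.

\begin{prob}\label{prob}
Put $X^{(i)} := \Fix(T^{(i)})$ and $\Delta(x) := (\sum_{i\in\mathcal{I}} d(x,X^{(i)})^2)^{1/2}$. Solve problem \eqref{problem:min} under the following assumptions:
\begin{enumerate}
\item[{\em (A1)}] each $T^{(i)} \colon H\to H$ is firmly nonexpansive;
\item[{\em (A2)}] each $f^{(i)} \colon H\to\mathbb{R}$ is convex and $G^{(i)}$-Lipschitz, where $\sum_{i\in\mathcal{I}} G^{(i)} \leq G$;
\item[{\em (A3)}] there is a solution $x^\star$ with $\|x_0 - x^\star\| \leq D$;
\item[{\em (A4)}] $d(T^{(i)}(x), X^{(i)}) \leq \varphi(\|x - T^{(i)}(x)\|)$ for all $x\in H$ and $i\in\mathcal{I}$;
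\item[{\em (A5)}] $d(x,X) \leq \psi(\Delta(x))$ for all $x\in H$.
\end{enumerate}
\end{prob}

The familiar error bound $d(x,X^{(i)}) \leq \varphi(\|x - T^{(i)}(x)\|)$ implies (A4). Conversely, (A4) implies that bound with $\varphi(t) + t$ in place of $\varphi(t)$.

Suppose that $H$ is finite-dimensional, $X \neq\emptyset$, and $T^{(i)} = (\Id + \bar{T}^{(i)})/2$, where $\bar{T}^{(i)}$ is nonexpansive with bounded range. This is the situation for the generalized convex feasible sets used in the experiments of \cite{source}. Then (A4) and (A5) hold for some moduli. Indeed, the function
\[
t \mapsto \sup \{ d(T^{(i)}(x),X^{(i)}) \colon \|x - T^{(i)}(x)\| \leq t,\ i \in\mathcal{I}\}
\]
is at most $t$ plus a constant, and it tends to $0$ with $t$ by compactness. For each $\epsilon > 0$ it is therefore bounded by $\epsilon + c_\epsilon t$ for some $c_\epsilon \geq 1$, and $\varphi(t) := \inf_{\epsilon>0} (\epsilon + c_\epsilon t)$ is a modulus. The argument for $\psi$ is the same.

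With $f^\star := f(x^\star)$, the {\em error} of a point $x\in H$ is defined as the exact penalty gap
\begin{align}\label{error}
E(x) := f(x) - f^\star + G\, d(x,X).
\end{align}
By (A2), $E(x) \geq f(P_X(x)) - f^\star \geq 0$. Corollaries \ref{cor:two} and \ref{cor:holder} deal with criteria that control $|f(x) - f^\star|$ and $d(x,X)$ separately.

An {\em $m$-stage algorithm} knows $x_0$, $G$, $D$, $\varphi$, $\psi$, and all the functions $f^{(i)}$, and it may use a random seed. In each of $m$ stages it names finitely many points of $H$ and receives the values of all the $T^{(i)}$ at those points. It then outputs a point $\hat{x}\in H$. The queries and the output are arbitrary measurable functions of the seed and the earlier answers. The {\em minimax error} is
\begin{align*}
\mathcal{R}_m := \inf_{\text{$m$-stage algorithms}} \ \sup_{\text{instances of Problem \ref{prob}}} \mathbb{E}\left[ E(\hat{x}) \right].
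\end{align*}
This generous model makes the lower bound stronger. The algorithm in section \ref{sec:3} evaluates only one mapping at one point per stage, and it accesses $f^{(i)}$ only through its proximity operator. Note that the numbers $\Phi_m$ in \eqref{formula} are positive and tend to $0$.

\section{Optimal Halpern-type Incremental Proximal Point Algorithm}\label{sec:3}
User $i$ is responsible for the two indices $j = 2i-1, 2i$ and the two mappings
\begin{align*}
S^{(2i-1)} := \Prox_{\gamma f^{(i)}} \text{ and } S^{(2i)} := T^{(i)},
\end{align*}
and stores $u^{(2i-1)}, u^{(2i)}, v^{(i)} \in H$. For $u\in H^{2I}$, write $u^{\ev} := (u^{(2i)})_{i\in\mathcal{I}} \in H^I$. Let $\mathbb{B}$ be the closed ball in $H^I$ with center $0$ and radius $\tau$.

\begin{algo}\label{algo}
\text{ }

\begin{enumerate}
\item[Step 0.]
Choose $\gamma, \tau > 0$ and $\eta\in(0,1)$. Set $\theta := \eta/(8I^2)$, $u_0 := 0 \in H^{2I}$, $v_0 := 0 \in H^I$, and $k:=0$.
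\item[Step 1.]
Set $\bar{a}_k := u_k^{\ev} + v_k/\eta$ and $a_k := P_{\mathbb{B}}(\bar{a}_k)$. Define $s_k \in H^{2I}$ by $s_k^{\ev} := \eta(\bar{a}_k - a_k)$ and $s_k^{(2i-1)} := 0$ $(i\in\mathcal{I})$. Starting from $\xi_k^{(0)} := x_k - (1-\eta)\sum_{j=1}^{2I} u_k^{(j)}$, compute for $j = 1,\ldots,2I$ in turn
\begin{align*}
&w_k^{(j)} := \xi_k^{(j-1)} + u_k^{(j)} - s_k^{(j)}, \quad p_k^{(j)} := S^{(j)}\left(w_k^{(j)}\right), \quad r_k^{(j)} := w_k^{(j)} - p_k^{(j)},\\
&\xi_k^{(j)} := \xi_k^{(j-1)} + 2(1-\eta)\left(u_k^{(j)} - r_k^{(j)}\right).
\end{align*}
The approximate solution is $y_k := (\xi_k^{(0)} + \xi_k^{(2I)})/2$.
\item[Step 2.]
Update
\begin{align*}
x_{k+1} &:= \frac{1}{k+2}x_0 + \frac{k+1}{k+2}\left(2y_k - x_k\right),\\
u_{k+1}^{(j)} &:= \frac{k+1}{k+2}\left( u_k^{(j)} - 2\theta\left(p_k^{(j)} + s_k^{(j)} - y_k\right)\right) \text{ } (j=1,\ldots,2I),\\
v_{k+1}^{(i)} &:= \frac{k+1}{k+2}\left( v_k^{(i)} - 2\theta\left(a_k^{(i)} - r_k^{(2i)}\right)\right) \text{ } (i\in\mathcal{I}).
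\end{align*}
Increase $k$ by one and go to Step 1.
\end{enumerate}
\end{algo}

One iteration takes two laps of the ring, with user $I$ holding $x_k$. The first lap carries $\xi_k^{(j)}$ and the number $\|\bar{a}_k\|$, from which user $i$ finds $a_k^{(i)}$. In this lap each user evaluates its proximity operator once and its mapping once. The second lap involves no evaluations. It distributes $y_k$ and accumulates $\sum_j u_{k+1}^{(j)}$ and $\|\bar{a}_{k+1}\|^2$. No user needs another user's function or mapping, and $n$ iterations form an $nI$-stage algorithm.

\begin{assum}\label{assum}
A number $n\geq 1$ of iterations and a number $t>0$ are fixed. Put
\begin{align*}
B := 6 I^{3/2}(t + \varphi(t)) \text{ and } U := \varphi(t) + \frac{(D+B)^2}{4nIt},
\end{align*}
and let $\kappa$ be the right derivative of $\psi$ at $\sqrt{I}\,U$. The parameters are
\begin{align*}
\text{{\em (C1) }} \tau = \sqrt{I}\,t, \quad \text{{\em (C2) }} \gamma = \frac{\tau}{\kappa G}, \quad \text{{\em (C3) }} \eta = \frac{B}{D+B}.
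\end{align*}
\end{assum}

Since $\psi(s) - s$ is nondecreasing, $\kappa \geq 1$.

\begin{thm}\label{thm:upper}
Under Assumptions (A1)--(A5) and \ref{assum}, the point produced by the $n$th iteration of Algorithm \ref{algo} satisfies
\begin{align}\label{upper}
E(y_{n-1}) \leq G\,\psi\left( \sqrt{I}\left[ \varphi(t) + \frac{(D+B)^2}{4nIt} \right] \right).
\end{align}
If $n = \lfloor m/I \rfloor$ and $t = t_m$ satisfies $\varphi(t_m) + D^2/(4mt_m) \leq (1+1/m)\Phi_m$, then the right side of \eqref{upper} is at most $(1+o(1))\,G\,\psi(\sqrt{I}\,\Phi_m)$ as $m\to\infty$.
\end{thm}

Assumption (A2) remains true when $G$ is replaced by $2G$. Applying the theorem with $2G$ and using $f(x) - f^\star \geq -G\,d(x,X)$ gives the following.

\begin{cor}\label{cor:two}
If $\gamma$ in (C2) is halved, then $d(y_{n-1},X) \leq 2\psi(\sqrt{I}\,U)$ and $|f(y_{n-1}) - f^\star| \leq 2G\,\psi(\sqrt{I}\,U)$.
\end{cor}

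\subsection{Proof of Theorem \ref{thm:upper}}
Let $\mathcal{H} := H\times H^{2I}\times H^I$. Given any $\omega = (x,u,v) \in\mathcal{H}$, let $\bar{a}, a, s, \xi, p, r, y$ be the quantities that Step 1 computes from $\omega$. Define $\tilde{\omega} := (y, r, s^{\ev}) \in \mathcal{H}$ and $A(\omega) := (A_x,A_u,A_v) \in\mathcal{H}$, where
\begin{align*}
A_x := \sum_{j=1}^{2I} r^{(j)}, \quad A_u^{(j)} := p^{(j)} + s^{(j)} - y, \quad A_v := a - r^{\ev}.
\end{align*}
Let $W(x,u,v) := ((1-\eta)x, \theta u, \theta v)$. Step 1 gives
\begin{align}\label{y}
y = \xi^{(0)} + (1-\eta)\sum_{j=1}^{2I} \left(u^{(j)} - r^{(j)}\right) = x - (1-\eta)A_x.
\end{align}
Thus $\omega_k := (x_k,u_k,v_k)$ follows the recursion in Proposition \ref{prop:halpern} with $\mathcal{N} := \Id - 2WA$ and $\omega_0 = (x_0,0,0)$.

\begin{lem}\label{lem:sweep}
For all $\omega,\omega'\in\mathcal{H}$ and $z\in H$, the following hold:
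\begin{enumerate}
\item[{\em (i)}] $\ip{A(\omega)}{\tilde{\omega} - (z,0,0)} = \sum_{j=1}^{2I} \ip{r^{(j)}}{p^{(j)} - z} + \tau\|s\|$;
\item[{\em (ii)}] $\ip{A(\omega)}{\omega - \tilde{\omega}} \geq \ip{A(\omega)}{WA(\omega)}$;
\item[{\em (iii)}] $\ip{A(\omega) - A(\omega')}{\omega - \omega'} \geq \ip{A(\omega) - A(\omega')}{W(A(\omega) - A(\omega'))}$.
\end{enumerate}
In particular, $\mathcal{N}$ is nonexpansive for the inner product $\ip{\cdot}{W^{-1}\cdot}$.
\end{lem}

{\em Proof.}
(i) In $\ip{A(\omega)}{\tilde{\omega}}$, the terms $\ip{r^{(j)}}{y}$ and $\ip{r^{(j)}}{s^{(j)}}$ cancel, leaving
\begin{align}\label{cancel}
\ip{A(\omega)}{\tilde{\omega}} = \ip{r}{p} + \ip{a}{s^{\ev}}.
\end{align}
Either $s = 0$, or $\|a\| = \tau$ and $s^{\ev}$ is a positive multiple of $a$. Hence $\ip{a}{s^{\ev}} = \tau\|s\|$, and (i) follows.

(ii) Write $\omega - \tilde{\omega} = (h_x,h_u,h_v)$, so that $h_u = u - r$ and $h_v = \eta(a - u^{\ev})$. By Step 1 and \eqref{y}, $A_u^{(j)} = \xi^{(j-1)} + h_u^{(j)} - y$, and therefore
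\begin{align*}
A_x = \frac{h_x}{1-\eta}, \quad A_u^{(j)} = \eta h_u^{(j)} + (1-\eta)\left( \sum_{l<j} h_u^{(l)} - \sum_{l>j} h_u^{(l)} \right), \quad A_v = \frac{h_v}{\eta} + h_u^{\ev}.
\end{align*}
These formulas define a linear operator $L$ on $\mathcal{H}$ with $A(\omega) = L(\omega - \tilde{\omega})$. Let $h\in\mathcal{H}$ be arbitrary, and write $Lh = (l_x,l_u,l_v)$. Then $\ip{h_x}{l_x} = (1-\eta)\|l_x\|^2$, skew symmetry gives $\ip{h_u}{l_u} = \eta\|h_u\|^2$, and
\begin{align*}
\ip{h_v}{l_v} = \eta\ip{l_v - h_u^{\ev}}{l_v} \geq \frac{\eta}{2}\left( \|l_v\|^2 - \|h_u\|^2 \right).
\end{align*}
The $2I\times 2I$ matrix taking $h_u$ to $l_u$ has entries in $[-1,1]$, so $\|l_u\| \leq 2I\|h_u\|$. Since $\theta = \eta/(8I^2)$, it follows that
\begin{align}\label{L}
\ip{Lh}{h} \geq (1-\eta)\|l_x\|^2 + \frac{\eta}{2}\|h_u\|^2 + \frac{\eta}{2}\|l_v\|^2 \geq \ip{Lh}{WLh}.
\end{align}
Taking $h = \omega - \tilde{\omega}$ proves (ii).

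(iii) The cancellation in \eqref{cancel} also holds for differences:
\begin{align*}
\ip{A(\omega) - A(\omega')}{\tilde{\omega} - \tilde{\omega}'} = \ip{r - r'}{p - p'} + \ip{a - a'}{(s - s')^{\ev}}.
\end{align*}
Both terms are nonnegative by \eqref{firm}, applied to the $S^{(j)}$ and to $P_{\mathbb{B}}$. Adding \eqref{L} with $h = (\omega - \tilde{\omega}) - (\omega' - \tilde{\omega}')$ gives (iii). The last assertion follows from (iii) by expanding the squared norm of $\mathcal{N}(\omega) - \mathcal{N}(\omega')$.
\qed

\begin{lem}\label{lem:penalty}
Under the assumptions of Theorem \ref{thm:upper}, $y := y_{n-1}$ satisfies
\begin{align*}
f(y) - f^\star + \kappa G \Delta(y) \leq \kappa G \sqrt{I}\, U.
\end{align*}
\end{lem}

{\em Proof.}
All quantities refer to $\omega := \omega_{n-1}$, and $A := A(\omega)$. Proposition \ref{prop:halpern}, applied with the inner product $\ip{\cdot}{W^{-1}\cdot}$ and $g_{n-1} = WA$, gives $\ip{A}{\omega - \omega_0} \leq -(n-1)\ip{A}{WA}$. Together with Lemma \ref{lem:sweep}(ii) and (A3), this yields
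\begin{align}\label{gap1}
\begin{split}
\ip{A}{\tilde{\omega} - (x^\star,0,0)} &\leq \ip{A_x}{x_0 - x^\star} - n\ip{A}{WA}\\
&\leq \frac{D^2}{4n(1-\eta)} - n\theta\left( \|A_u\|^2 + \|A_v\|^2 \right).
\end{split}
\end{align}

The left side is now bounded from below. By \eqref{firm}, $\ip{r^{(2i)}}{p^{(2i)} - x^\star} \geq 0$. Since $r^{(2i-1)} \in \gamma\partial f^{(i)}(p^{(2i-1)})$ and $p^{(2i-1)} - y = A_u^{(2i-1)}$,
\begin{align*}
\ip{r^{(2i-1)}}{p^{(2i-1)} - x^\star} \geq \gamma\left( f^{(i)}(y) - f^{(i)}(x^\star) - G^{(i)}\|A_u\| \right).
\end{align*}
As $\gamma G \leq \tau$, Lemma \ref{lem:sweep}(i) implies that
\begin{align}\label{gap2}
\gamma(f(y) - f^\star) + \tau\|s\| - \tau\|A_u\| \leq \ip{A}{\tilde{\omega} - (x^\star,0,0)}.
\end{align}

Next, $\Delta(y)$ is estimated. A supporting line of $\varphi$ at $t$ provides $c, c' \geq 0$ with $c + c't = \varphi(t)$ and $\varphi(t') \leq c + c't'$ for all $t'\geq 0$. From $y = p^{(2i)} + s^{(2i)} - A_u^{(2i)}$ and (A4),
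\begin{align*}
d\left(y,X^{(i)}\right) \leq \|s^{(2i)}\| + \|A_u^{(2i)}\| + c + c'\|r^{(2i)}\| \text{ } (i\in\mathcal{I}).
\end{align*}
Moreover, $\|r^{\ev}\| \leq \|a\| + \|A_v\| \leq \sqrt{I}\,t + \|A_v\|$ and $c' \leq \varphi(t)/t$. The triangle inequality in $\mathbb{R}^I$ thus gives
\begin{align}\label{gap3}
\Delta(y) \leq \|s\| + \|A_u\| + \sqrt{I}\,\varphi(t) + \frac{\varphi(t)}{t}\|A_v\|.
\end{align}

Combine \eqref{gap1}, \eqref{gap2}, and \eqref{gap3}, use $\tau = \sqrt{I}\,t$, and maximize over $\|A_u\|$ and $\|A_v\|$:
\begin{align*}
\gamma(f(y) - f^\star) + \tau\Delta(y)
&\leq It\varphi(t) + \frac{D^2}{4n(1-\eta)} + 2\sqrt{I}\,t\|A_u\| + \sqrt{I}\,\varphi(t)\|A_v\|\\
&\quad - n\theta\left( \|A_u\|^2 + \|A_v\|^2 \right)\\
&\leq It\varphi(t) + \frac{1}{4n}\left( \frac{D^2}{1-\eta} + \frac{8I^3(4t^2 + \varphi(t)^2)}{\eta} \right).
\end{align*}
The last bracket is at most $D^2/(1-\eta) + B^2/\eta$, which equals $(D+B)^2$ by (C3). The right side is therefore at most $ItU$. Division by $\gamma = \sqrt{I}\,t/(\kappa G)$ proves the lemma.
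\qed

{\em Proof of Theorem \ref{thm:upper}.}
By (A5) and the concavity of $\psi$,
\begin{align*}
d(y,X) \leq \psi\left(\sqrt{I}\,U\right) + \kappa\left(\Delta(y) - \sqrt{I}\,U\right).
\end{align*}
Lemma \ref{lem:penalty} now gives \eqref{upper}. For the second assertion, $\varphi(t_m) \leq 2\Phi_m \to 0$, so $t_m\to 0$ and $B\to 0$. Also $nI/m \to 1$. Hence $U \leq (1+o(1))\Phi_m$, and \eqref{concave}, applied to $\psi$, finishes the proof.
\qed

\section{Matching Lower Bound for All Algorithms}\label{sec:4}
From now on, $H$ is separable and infinite-dimensional. Put $s_m := \sqrt{I}\,\Phi_m$.

\begin{thm}\label{thm:lower}
Let $m\geq 1$, and let $\kappa\geq 1$ be any number such that
\begin{align}\label{admissible}
\min\{ \kappa s,\ s + \kappa s_m \} \leq \psi(s) \text{ } (s\geq 0).
\end{align}
Then
\begin{align*}
\mathcal{R}_m \geq \frac{G\kappa s_m}{1 + \kappa s_m/D + 1/m}.
\end{align*}
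\end{thm}

Theorems \ref{thm:upper} and \ref{thm:lower} together give the main result.

\begin{thm}\label{thm:main}
For all $I$, $G$, $D$, $\varphi$, and $\psi$ as in subsection \ref{subsec:2.2},
\begin{align*}
\lim_{m\to\infty} \frac{\mathcal{R}_m}{G\,\psi(\sqrt{I}\,\Phi_m)} = 1.
\end{align*}
Algorithm \ref{algo} attains this error, up to a factor $1+o(1)$, with at most $m$ evaluations of mappings and $m$ evaluations of proximity operators in total.
\end{thm}

\subsection{Proofs of Theorems \ref{thm:lower} and \ref{thm:main}}\label{subsec:4.1}
After a translation, $x_0 = 0$. Let $\kappa\geq 1$, with $\kappa = 1$ if $I=1$; in that case \eqref{admissible} allows no other value.

Choose unit vectors $b_1,\ldots,b_I \in H$ with $\ip{b_i}{b_l} = -(1-\kappa^{-2})/(I-1)$ for $i\neq l$. This is possible because the prescribed Gram matrix has the eigenvalue $\kappa^{-2}$ on $(1,\ldots,1)$ and all its other eigenvalues are at least $1$. Let $V$ be the span of the $b_i$, and let $g := (\kappa/\sqrt{I})\sum_{i\in\mathcal{I}} b_i$. Then
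\begin{align}\label{gram}
\left\| \sum_{i\in\mathcal{I}} \lambda_i b_i \right\|^2 \geq \frac{1}{\kappa^2}\sum_{i\in\mathcal{I}} \lambda_i^2 \text{ } (\lambda\in\mathbb{R}^I), \quad \|g\| = 1, \quad \ip{g}{b_i} = \frac{1}{\kappa\sqrt{I}}.
\end{align}
Define $Y_0 := \{x\in H \colon \ip{b_l}{x} \geq 0 \text{ } (l\in\mathcal{I})\}$ and $Y_i := Y_0 + [0,\infty) b_i$ $(i\in\mathcal{I})$. Each of these sets is the sum of $V^\perp$ and a finitely generated cone in $V$, so it is closed and convex.

Let $\epsilon, \ell > 0$ satisfy
\begin{align}\label{key}
\epsilon \leq \varphi(t) + \frac{\ell^2}{4t} \text{ } (t>0),
\end{align}
and put $\sigma := \epsilon/\ell$. Let $e_1,\ldots,e_N$ be orthonormal vectors in $V^\perp$. Writing $|\mu| := \sum_j \mu_j$, define
\begin{align*}
C_i &:= \left\{ x\in Y_i \colon \ip{e_j}{x} \leq \ell \text{ } (j\leq N) \right\} \text{ } (i = 0,1,\ldots,I),\\
K_i &:= \left\{ \sum_{j=1}^N \mu_j e_j - \lambda b_i \colon \mu_1,\ldots,\mu_N \geq 0,\ |\mu| \leq \sigma\lambda \right\} \text{ } (i\in\mathcal{I}).
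\end{align*}
The cone $K_i$ is generated by $-b_i$ and the vectors $\sigma e_j - b_i$. Hence
\begin{align*}
K_i^\circ = \left\{ x\in H \colon \ip{b_i}{x} \geq 0,\ \ip{b_i}{x} \geq \sigma\ip{e_j}{x} \text{ } (j\leq N) \right\}.
\end{align*}
The central object is the mapping $Q_i \colon K_i\to H$ given by $Q_i(0) := 0$ and
\begin{align}\label{Q}
Q_i\left( \sum_{j=1}^N \mu_j e_j - \lambda b_i \right) := \sum_{j=1}^N \left( \mu_j + 2\sum_{l<j}\mu_l \right) e_j + \frac{|\mu|^2}{\lambda}\, b_i \text{ } (\lambda > 0).
\end{align}
The triangular first term hides the later directions $e_j$. The second term is compatible with monotonicity and produces the term $\ell^2/(4t)$ in \eqref{key}. Finally, put
\begin{align*}
M_i := (Q_i + N_{K_i})^{-1} + N_{C_i}, \quad J_i := (\Id + M_i)^{-1}, \quad R_{i,N} := \Id - J_i.
\end{align*}
For $1\leq k\leq N$, let $R_{i,k}$ be the mapping obtained in the same way from $e_1,\ldots,e_k$ alone, with the same $\epsilon$ and $\ell$.

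\begin{lem}\label{lem:map}
For each $i\in\mathcal{I}$, the following hold:
\begin{enumerate}
\item[{\em (i)}] $J_i \colon H\to H$ is firmly nonexpansive, and $\Fix(J_i) = F_i := K_i^\circ\cap C_i$;
\item[{\em (ii)}] $d(J_i(w),F_i) \leq \varphi(\|w - J_i(w)\|)$ for all $w\in H$;
\item[{\em (iii)}] if $\ip{e_j}{w} \leq \ip{e_k}{w} \leq \ell$ for $k\leq j\leq N$, then $R_{i,N}(w) = R_{i,k}(w+h)$ for every $h$ in the span of $e_{k+1},\ldots,e_N$.
\end{enumerate}
\end{lem}

{\em Proof.}
The index $i$ is omitted.

(i) The mapping $Q$ is continuous because $|\mu|^2/\lambda \leq \sigma|\mu|$ on $K$. For nonzero $v,v'\in K$ with coefficients $(\mu,\lambda)$ and $(\mu',\lambda')$,
\begin{align*}
\ip{Q(v) - Q(v')}{v - v'} &= (|\mu| - |\mu'|)^2 - \left( \frac{|\mu|^2}{\lambda} - \frac{|\mu'|^2}{\lambda'} \right)(\lambda - \lambda')\\
&= \lambda\lambda'\left( \frac{|\mu|}{\lambda} - \frac{|\mu'|}{\lambda'} \right)^2 \geq 0.
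\end{align*}
By continuity, $Q$ is monotone on $K$. By Proposition \ref{prop:rock}(i), $Q + N_K$ is maximally monotone, and so is its inverse. The domain of the inverse contains $(Q+N_K)(0) = K^\circ$, and $g$ lies in both $K^\circ$ and the interior of $C$. Proposition \ref{prop:rock}(ii) shows that $M$ is maximally monotone. Hence $J$ is firmly nonexpansive and defined on all of $H$.

By the definition of $M$, the relation $p = J(w)$ holds if and only if $p\in C$ and
\begin{align}\label{char}
p = Q(v) + q, \quad w - p = v + \zeta + \sum_{j=1}^N \nu_j e_j
\end{align}
for some $v = \sum_j \mu_j e_j - \lambda b \in K$, some $q\in K^\circ$ with $\ip{q}{v} = 0$, some $\zeta\in N_Y(p)$, and some $\nu_j \geq 0$ with $\nu_j(\ell - \ip{e_j}{p}) = 0$. Here $\zeta\in V$, and $\ip{\zeta}{b} \leq 0$ because $p + b\in Y$. Therefore
\begin{align}\label{lambda}
\|w - p\| \geq -\ip{w-p}{b} \geq \lambda.
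\end{align}
If $w = p$, then $\lambda = 0$, so $v = 0$ and $p = q\in K^\circ\cap C$. Conversely, every $p \in K^\circ\cap C$ satisfies \eqref{char} with $w = q = p$ and $v = \zeta = 0$, $\nu = 0$.

(ii) Let $p = J(w)$. If $\lambda = 0$, then $p\in F$. Suppose that $\lambda > 0$, and put $\vartheta := \min\{1, 2|\mu|/\ell\}$. From \eqref{Q}, \eqref{char}, $q\in K^\circ$, and $p\in C$,
\begin{align*}
\ip{b}{p} &= \frac{|\mu|^2}{\lambda} + \ip{b}{q} \geq \frac{\vartheta^2\ell^2}{4\lambda} + \ip{b}{q} \geq 0,\\
\sigma\ip{e_j}{p} &\leq \min\left\{ \epsilon,\ 2\sigma|\mu| + \ip{b}{q} \right\} \leq \vartheta\epsilon + \ip{b}{q} \text{ } (j \leq N).
\end{align*}
If $\vartheta = 0$, then again $p\in F$. Otherwise, \eqref{key} with $t = \lambda/\vartheta$ and \eqref{concave} give
\begin{align*}
\sigma\ip{e_j}{p} - \ip{b}{p} \leq \vartheta\left( \epsilon - \frac{\ell^2}{4\lambda/\vartheta} \right) \leq \vartheta\varphi\left(\frac{\lambda}{\vartheta}\right) \leq \varphi(\lambda).
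\end{align*}
Thus $p + \varphi(\lambda)b \in K^\circ\cap C$, and (ii) follows from \eqref{lambda}.

(iii) Let $j\geq k$. If $\nu_j > 0$, then $\ip{e_j}{w} = \ell + \mu_j + \nu_j > \ell$, contrary to the hypothesis. Hence $\nu_j = 0$, and \eqref{char} gives
\begin{align}\label{coord}
\ip{e_j}{w} = 2\sum_{l\leq j}\mu_l + \ip{e_j}{q} \text{ } (j\geq k).
\end{align}
In the identity
\begin{align*}
0 = \ip{q}{v} = \sum_{j=1}^N \mu_j\left( \ip{e_j}{q} - \frac{\ip{b}{q}}{\sigma} \right) + \left( \frac{|\mu|}{\sigma} - \lambda \right)\ip{b}{q},
\end{align*}
every term is nonpositive, so every term vanishes. If $\mu_j > 0$ for some $j>k$, it follows that $\ip{e_j}{q} = \ip{b}{q}/\sigma \geq \ip{e_k}{q}$. Then \eqref{coord} gives $\ip{e_j}{w} > \ip{e_k}{w}$, a contradiction. Hence $\mu_j = \nu_j = 0$ for all $j>k$.

Consequently, the conditions \eqref{char} for the construction based on $e_1,\ldots,e_k$ hold with the same $v$, $\zeta$, and $\nu_1,\ldots,\nu_k$ when $w$, $p$, and $q$ are replaced by $w+h$, $p+h$, and $q + h + 2|\mu|\sum_{j>k} e_j$. So $R_{i,k}(w+h) = w - p$.
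\qed

Since $\bigcap_{i\in\mathcal{I}} K_i^\circ \subset Y_0$, the set $F := \bigcap_{i\in\mathcal{I}} F_i$ is the polyhedron
\begin{align}\label{F}
F = \left\{ x \colon \ip{b_i}{x} \geq 0,\ \ip{b_i}{x} \geq \sigma\ip{e_j}{x},\ \ip{e_j}{x} \leq \ell \text{ } (i\in\mathcal{I},\ j\leq N) \right\}.
\end{align}
It contains $0$. The next lemma is used to verify (A5).

\begin{lem}\label{lem:reg}
Let $x\in H$ and $s := (\sum_{i\in\mathcal{I}} d(x,F_i)^2)^{1/2}$. Then
\begin{align*}
d(x,F) \leq \min\left\{ \kappa s,\ s + \kappa\sqrt{I}\,\epsilon \right\}.
\end{align*}
\end{lem}

{\em Proof.}
The vector $h := x - P_F(x)$ is a nonnegative combination of the normals of those inequalities in \eqref{F} that are active at $P_F(x)$. Assign the normals $-b_i$ and $\sigma e_j - b_i$ to user $i$, and the normals $e_j$ to user $1$. This gives $h = \sum_i h_i$, where $h_i = \sum_j \mu_{ij}e_j - \lambda_i b_i$ has $\mu_{ij}, \lambda_i \geq 0$ and satisfies $\ip{h_i}{x' - P_F(x)} \leq 0$ for all $x'\in F_i$. By \eqref{gram},
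\begin{align*}
\|h\|^2 = \sum_j \left( \sum_i \mu_{ij} \right)^2 + \left\| \sum_i \lambda_i b_i \right\|^2 \geq \frac{1}{\kappa^2}\sum_i \|h_i\|^2.
\end{align*}
Hence $\|h\|^2 = \sum_i \ip{h_i}{x - P_F(x)} \leq \sum_i \ip{h_i}{x - P_{F_i}(x)} \leq \kappa\|h\|s$, which is the first bound.

For the second, write $h' := x - P_{Y_0}(x) = -\sum_l \lambda_l' b_l$ with $\lambda_l' \geq 0$. Since $\|h'\|^2 = -\sum_l \lambda_l'\ip{h'}{b_l}$, there is an $i\in\mathcal{I}$ with $\ip{h'}{b_i} \leq 0$. For this $i$, the vector $h'$ belongs to $Y_i^\circ$ and is orthogonal to $P_{Y_0}(x) \in Y_i$. Thus $P_{Y_i}(x) = P_{Y_0}(x)$. The sets $Y_0$ and $Y_i$ constrain only the component in $V$, and the inequalities $\ip{e_j}{\cdot} \leq \ell$ constrain only the component in $V^\perp$. Therefore
\begin{align*}
d(x,C_0) = d(x,C_i) \leq d(x,F_i) \leq s.
\end{align*}
Finally, $C_0 + \kappa\sqrt{I}\,\epsilon g \subset F$ by \eqref{gram} and $\epsilon = \sigma\ell$.
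\qed

The directions $e_j$ are now chosen against a given algorithm. Let $N>m$, $z_0\in V$, and $0 < \delta < \min\{1,\ell/(2N)\}$. Define
\begin{align}\label{instance}
\ell_j := \ell - (2j-1)\delta, \quad z := z_0 - \sum_{j=1}^N \ell_j e_j, \quad T^{(i)}(x) := x - R_{i,N}(x - z).
\end{align}
By Lemma \ref{lem:map}, these mappings satisfy (A1) and (A4), with $X^{(i)} = z + F_i$ and $X = z + F$.

\begin{lem}\label{lem:hide}
Fix an $m$-stage algorithm and the data given to it in advance. There are orthonormal $e_1,\ldots,e_N\in V^\perp$ such that, with probability at least $1-\delta$, its output on the mappings \eqref{instance} satisfies
\begin{align}\label{hidden}
\ip{e_j}{\hat{x} - z} \geq \ell - 2N\delta \text{ } (m < j\leq N).
\end{align}
\end{lem}

{\em Proof.}
An orthonormal sequence converges weakly to $0$. Hence, for any random finite subset $\Omega$ of $H$, the largest absolute inner product of its $l$th member with a point of $\Omega$ tends to $0$ almost surely, and so in probability. It follows that every closed infinite-dimensional subspace contains a nonrandom unit vector $e$ such that
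\begin{align}\label{almost}
\mathbb{P}\left( |\ip{e}{x}| \leq \delta \text{ for all } x\in\Omega \right) \geq 1 - \frac{\delta}{N}.
\end{align}

Define a simulated run inductively. Suppose that $e_1,\ldots,e_{k-1}$ and the answers in stages $1,\ldots,k-1$ have been defined. The queries of stage $k$ are then functions of the seed. Choose $e_k$ orthogonal to $V$ and to $e_1,\ldots,e_{k-1}$ so that \eqref{almost} holds for the set of all queries of stages $1,\ldots,k$. Answer each query $x$ of stage $k$ with
\begin{align*}
x - R_{i,k}\left( x - z_0 + \sum_{j\leq k}\ell_j e_j \right) \text{ } (i\in\mathcal{I}).
\end{align*}
After stage $m$, choose $e_{m+1},\ldots,e_N$ in the same way, with $\Omega$ consisting of all queries and the output.

With probability at least $1-\delta$, all $N$ events in \eqref{almost} occur. In that case, every query $x$ of stage $k$ satisfies
\begin{align*}
\ell - 2j\delta \leq \ip{e_j}{x - z} \leq \ell - 2(j-1)\delta \text{ } (k\leq j\leq N).
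\end{align*}
Lemma \ref{lem:map}(iii), with $w = x - z$ and $h = -\sum_{j>k}\ell_j e_j$, shows that the simulated answer equals $T^{(i)}(x)$. By induction on $k$, the simulated run then coincides with the true run. The output satisfies the same inequalities for $j>m$, which gives \eqref{hidden}.
\qed

{\em Proof of Theorem \ref{thm:lower}.}
Put
\begin{align*}
\chi := \frac{\kappa s_m}{D}, \quad N := m + \lceil \chi m\rceil, \quad \ell := \frac{D}{\sqrt{N}}, \quad \epsilon := \sqrt{\frac{m}{N}}\,\Phi_m, \quad z_0 := 0.
\end{align*}
Condition \eqref{key} holds. Indeed, with $\vartheta := \sqrt{m/N}$, \eqref{concave} gives
\begin{align*}
\varphi(t) + \frac{D^2}{4Nt} \geq \vartheta\left[ \varphi\left(\frac{t}{\vartheta}\right) + \frac{D^2}{4mt/\vartheta} \right] \geq \vartheta\Phi_m = \epsilon.
\end{align*}
Let $f^{(i)}(x) := (G/I)\max\{0,\ip{g}{x}\}$ $(i\in\mathcal{I})$. These functions satisfy (A2) and do not depend on the $e_j$. Given an algorithm, choose the $e_j$ by Lemma \ref{lem:hide}. Since $z\in X$, $f(z) = 0$, and $\|z\| \leq \sqrt{N}\ell = D$, (A3) holds with $f^\star = 0$. Lemma \ref{lem:reg}, $\sqrt{I}\,\epsilon \leq s_m$, and \eqref{admissible} give (A5). This is therefore an instance of Problem \ref{prob}.

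Note that $\kappa\sqrt{I}\,\sigma = \chi\sqrt{m}$. By \eqref{F}, every $x\in F$ satisfies $\ip{g}{x} \geq \chi\sqrt{m}\,\ip{e_j}{x}$ for each $j$. Hence $\ip{h}{x} \leq 0$ on $F$, where
\begin{align*}
h := \frac{\chi\sqrt{m}}{N-m}\sum_{j>m} e_j - g, \quad 1 \leq \|h\|^2 = 1 + \frac{\chi^2 m}{N-m} \leq 1 + \chi.
\end{align*}
Thus $d(\hat{x},X) \geq \ip{h}{\hat{x} - z}/\|h\|$. Since $\ip{g}{z} = 0$, on the event \eqref{hidden},
\begin{align*}
\frac{E(\hat{x})}{G} \geq \max\{0,\ip{g}{\hat{x}}\} + \frac{\chi\sqrt{m}\,(\ell - 2N\delta) - \ip{g}{\hat{x}}}{\|h\|} \geq \frac{\chi\sqrt{m}\,(\ell - 2N\delta)}{\sqrt{1+\chi}}.
\end{align*}
Outside that event, $E(\hat{x}) \geq 0$. Taking expectations and letting $\delta\to 0$ yields
\begin{align*}
\mathcal{R}_m \geq \frac{G\chi D}{\sqrt{(N/m)(1+\chi)}} \geq \frac{G\kappa s_m}{1 + \chi + 1/m},
\end{align*}
as claimed.
\qed

{\em Proof of Theorem \ref{thm:main}.}
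Theorem \ref{thm:upper} gives the upper estimate and the statement about Algorithm \ref{algo}. For the lower estimate, recall that $s_m\to 0$ and that $\psi(s) - s$ is nondecreasing. Let $\kappa_0 := \lim_{s\downarrow 0}\psi(s)/s \in [1,\infty]$.

If $\kappa_0 = 1$, then $\psi(s) = s$, and Theorem \ref{thm:lower} with $\kappa = 1$ gives the result.

If $1<\kappa_0<\infty$, fix $\kappa\in(1,\kappa_0)$ and $s'>0$ with $\psi(s) \geq \kappa s$ on $[0,s']$. For $s\geq s'$, $\psi(s) \geq s + (\kappa-1)s'$. So \eqref{admissible} holds for large $m$. Since $\psi(s_m) \leq \kappa_0 s_m$, Theorem \ref{thm:lower} gives $\liminf_{m} \mathcal{R}_m/(G\psi(s_m)) \geq \kappa/\kappa_0$. Now let $\kappa\uparrow\kappa_0$.

If $\kappa_0 = \infty$, take $\kappa := \psi(s_m)/s_m - 1$, which is at least $1$ for large $m$. For $s\leq s_m$, \eqref{concave} gives $\kappa s\leq\psi(s)$. For $s\geq s_m$, $s + \kappa s_m = s + \psi(s_m) - s_m \leq \psi(s)$. So \eqref{admissible} holds, and $\kappa s_m \sim \psi(s_m) \to 0$. Theorem \ref{thm:lower} again gives the result.
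\qed

\section{Concrete Examples}\label{sec:5}
\subsection{Case of linear and H\"older error bounds}
The test problems in \cite[section 5]{source} have Lipschitz objectives and semialgebraic mappings of the form discussed after Problem \ref{prob}. By the \L ojasiewicz inequality, they satisfy (A4) and (A5) with moduli that behave like powers near $0$; see also \cite{blt}. For such moduli, formula \eqref{formula} becomes explicit, and it no longer depends on the weight given to infeasibility in the error.

\begin{cor}\label{cor:holder}
Suppose that $\varphi(t)\sim c_1t^\alpha$ and $\psi(s)\sim c_2s^\beta$ as $t,s\downarrow 0$, where $\alpha,\beta\in(0,1]$ and $c_1,c_2>0$. Then
\begin{align}\label{holder}
\mathcal{R}_m \sim G c_2\left[ (1+\alpha)\sqrt{I}\, c_1^{\frac{1}{1+\alpha}}\left( \frac{D^2}{4\alpha m} \right)^{\frac{\alpha}{1+\alpha}} \right]^\beta.
\end{align}
For every fixed $\Gamma\geq G$, the same formula holds when $E$ is replaced by $E_\Gamma(x) := |f(x) - f^\star| + \Gamma d(x,X)$.
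\end{cor}

{\em Proof.}
For large $m$, only small $t$ matter in the definition of $\Phi_m$. Minimizing $c_1t^\alpha + D^2/(4mt)$ and applying Theorem \ref{thm:main} gives \eqref{holder}. Write its right side as $G\rho_m$, and put $\nu := \alpha\beta/(1+\alpha)$. Since $E_\Gamma\geq E$, only the upper estimate for $E_\Gamma$ remains.

Fix $\delta\in(0,1)$. First run Algorithm \ref{algo} with $\lfloor(1-\delta)m\rfloor$ stages and with $(1+\delta)G$ in place of $G$. Its output $y$ satisfies
\begin{align*}
E(y) + \delta G\,d(y,X) \leq \epsilon_1 := (1+o(1))(1+\delta)(1-\delta)^{-\nu}G\rho_m.
\end{align*}
In particular, $d(y,X) \leq \epsilon_1/(\delta G) \leq \delta D$ for large $m$, uniformly over the instances. Then run the algorithm from $y$ with $\lfloor\delta m\rfloor$ stages, with the objective functions $(G/I)\|\cdot - y\|$, with $\delta D$ in place of $D$, and with $\Gamma' := \Gamma + 2G$ in place of $G$. The optimal value of this second problem is $G\,d(y,X)$, so its output $x$ satisfies
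\begin{align*}
G\|x-y\| - G\,d(y,X) + \Gamma' d(x,X) \leq \epsilon_2 := (1+o(1))\,\delta^{\nu}\,\Gamma'\rho_m.
\end{align*}
Add the two estimates, and use $f(x) \leq f(y) + G\|x-y\|$ and $|f(x) - f^\star| \leq f(x) - f^\star + 2G\,d(x,X)$. This gives $E_\Gamma(x) \leq \epsilon_1 + \epsilon_2$. Let $m\to\infty$ and then $\delta\to 0$.
\qed

For linear error bounds, \eqref{holder} reads $\mathcal{R}_m \sim c_2GD\sqrt{c_1I/m}$. Two further consequences of Corollary \ref{cor:holder} bear on the experiments in \cite{source}.

First, $n$ iterations of a method in which the users evaluate their mappings simultaneously, such as that of \cite{iiduka_parallel}, form an $n$-stage algorithm. Its worst-case error is at least $\mathcal{R}_n$, whereas $n$ iterations of Algorithm \ref{algo} achieve $(1+o(1))\mathcal{R}_{nI}$. The parallel method therefore needs at least $(1-o(1))I$ times as many iterations, and as many evaluations, for the same guarantee.

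Second, the function $G\ip{g}{\cdot}$ is nonnegative on the set $X$ used in the proof of Theorem \ref{thm:lower}, and its absolute value dominates the objective used there. The lower bound for $E_\Gamma$ thus holds even for a known linear objective. The difficulty comes from the fixed point constraints, and smoothness of the objective does not reduce it.

\subsection{Case of the nearest fixed point}
Let $I=1$ and $T := T^{(1)}$. The basic strongly convex problem with a fixed point constraint is to find $P_X(x_0)$, and the Halpern iteration converges to this point \cite{halpern,wit}. Upper bounds on its distance to the limit under H\"older error bounds were recently obtained in \cite{barros} for a different class of operators. The mapping of section \ref{sec:4} shows that no algorithm has a better order.

\begin{thm}\label{thm:nearest}
Consider the firmly nonexpansive mappings $T$ that satisfy (A4) and $d(x_0,X)\leq D$, where $X = \Fix(T)$.
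\begin{enumerate}
\item[{\em (i)}] Let $w_0 := x_0$ and $w_{k+1} := (x_0 + (k+1)(2T(w_k) - w_k))/(k+2)$. For every such $T$ and every $m\geq 1$,
\begin{align*}
\|T(w_{m-1}) - P_X(x_0)\|^2 \leq 2D\,\varphi\left(\frac{D}{m}\right) + \frac{D^2}{4m^2}.
\end{align*}
\item[{\em (ii)}] If $\varphi(D/m)\leq D$, then every $m$-stage algorithm satisfies
\begin{align*}
\sup_T\ \mathbb{E}\left[ \|\hat{x} - P_X(x_0)\|^2 \right] \geq \frac{D}{16}\,\varphi\left(\frac{D}{m}\right).
\end{align*}
\end{enumerate}
\end{thm}

Since $\varphi(D/m) \geq \varphi(D)/m$, the term $D^2/(4m^2)$ in (i) is of lower order.

{\em Proof.}
(i) Translate so that $P_X(x_0) = 0$, and put $p_k := T(w_k)$ and $r_k := w_k - p_k$. By \eqref{firm}, $\ip{r_k}{p_k}\geq 0$. Proposition \ref{prop:halpern} gives
\[
k\|r_k\|^2 \leq \ip{r_k}{x_0 - w_k} \leq D\|r_k\| - \|r_k\|^2,
\]
so $\|r_k\| \leq D/(k+1)$. Since $\ip{x_0}{\cdot}\leq 0$ on $X$, (A4) implies that $\ip{x_0}{p_k} \leq D\,d(p_k,X) \leq D\varphi(D/(k+1))$.

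Put $h_k := (k+1)w_k - x_0/2$. Then $h_{k+1} + h_k = 2(k+1)p_k$ and $h_{k+1} - h_k = x_0 - 2(k+1)r_k$. Hence, for $k<m$, \eqref{concave} gives
\begin{align*}
\|h_{k+1}\|^2 - \|h_k\|^2 \leq 2(k+1)D\,\varphi\left(\frac{D}{k+1}\right) \leq 2mD\,\varphi\left(\frac{D}{m}\right).
\end{align*}
Thus $\|h_k\|^2 \leq D^2/4 + 2m^2D\varphi(D/m)$ for $k\leq m$. The claim follows from $p_{m-1} = (h_{m-1} + h_m)/(2m)$.

(ii) Let $x_0 = 0$, and use \eqref{instance} with
\begin{align*}
N := 2m, \quad t_0 := \frac{D}{4m}, \quad \epsilon := \varphi(t_0), \quad \ell := \sqrt{\epsilon t_0}, \quad z_0 := \frac{D}{2}\,b_1.
\end{align*}
Condition \eqref{key} is clear for $t\geq t_0$. For $t<t_0$, its right side is at least $\epsilon(t/t_0 + t_0/(4t)) \geq \epsilon$.

Since $\sum_j\ell_j \leq N\ell = \sigma D/2$, the vector $-z$ belongs to $K_1$. As $0\in F\subset K_1^\circ$, it follows that $P_X(0) = z$. Moreover,
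\[
\|z\|^2 \leq \frac{D^2}{4} + N\ell^2 = \frac{D^2}{4} + \frac{D}{2}\varphi(t_0) \leq D^2.
\]
By Lemma \ref{lem:hide}, $\|\hat{x} - z\|^2 \geq m(\ell - 2N\delta)^2$ with probability at least $1-\delta$. Letting $\delta\to 0$ gives the lower bound $m\ell^2 = (D/4)\varphi(D/(4m))$, which is at least $(D/16)\varphi(D/m)$ by \eqref{concave}.
\qed

\section{Conclusion and future work}\label{sec:6}
The minimax error of Lipschitz convex optimization over the common fixed points of firmly nonexpansive mappings has been determined up to a factor $1+o(1)$, for any number of users and arbitrary concave error bounds. A deterministic incremental proximal algorithm with Halpern anchoring attains it on a ring. An explicit family of mappings shows that no randomized, centralized, or parallel method does better. The same family shows that the Halpern iteration has the optimal order for the nearest fixed point problem.

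Algorithm \ref{algo} is tuned using the number of iterations and the data $G$, $D$, $\varphi$, and $\psi$. Whether the same constant can be reached without this information is open. The leading constant in Theorem \ref{thm:nearest} is also undetermined.

The lower bounds are worst-case statements, and the hard instance uses a dimension that grows with $m$. They leave room for bundle methods to be faster in a fixed, small dimension. The practical performance of Algorithm \ref{algo} has not been tested here.

\end{document}
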